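# Spectral Statistics of Quantum Graphs: Independence from the Classical Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relation between level statistics and the spectral determinant of the Perron–Frobenius operator is examined for directed quantum graphs with equal bond lengths, independent random phases and unrestricted vertex degrees. We prove that the two can be prescribed independently. The determinant can be made exactly equal to that of any stochastic matrix with positive entries, while the unfolded levels converge to any point process that such graphs can approach at all. The periodic orbits can at the same time be made arbitrarily unstable. In particular, graphs with no classical resonances, which reach exact equilibrium in a vanishing fraction of the Heisenberg time, can have Poisson, picket-fence or circular $\beta$-ensemble statistics for any $\beta>0$.

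---

Two kinds of argument connect the levels of a chaotic system with the relaxation of its classical counterpart. One expands the density of states in periodic orbits and evaluates the diagonal terms by the Hannay–Ozorio de Almeida sum rule [1]. The other starts from disordered metals, where the determinant of the diffusion operator governs both the smooth and the oscillating part of the level correlator [2]. Agam, Altshuler and Andreev (AAA) [3] joined the two. They proposed the same expressions for a general chaotic system, with the determinant of the Perron–Frobenius (PF) operator. Their treatment of repeated orbits was soon refined [4]. One may ask how far such a theory can be improved while the determinant remains its only input. In this letter we show that, on directed quantum graphs, the determinant places no restriction on the limiting statistics.

Graphs [5] suit this question because the PF operator is an exact function of the quantum evolution. Tanner conjectured that a gap in its spectrum forces random matrix statistics [6]. Supersymmetric arguments support this for simple undirected graphs [7] (see the review [8]), and the random matrix variance has been proved on mesoscopic scales for two ensembles [9]. Other statistics occur on star graphs, where the gap closes [10], and on suitably wired regular graphs [11]. The closest rigorous result is that of Killip and Stoiciu [12], who obtain all $\beta$-ensembles from one-dimensional chains. In these examples the classical operator changes together with the statistics. Away from graphs, arithmetic systems are special exceptions to universality [13], and one can alter a spectrum by changing the Hamiltonian while keeping its chaotic features [14]. Here the entire PF determinant is held fixed, exactly, and every possible statistics is obtained.

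We consider a directed graph with $N$ bonds and a unitary scattering matrix at each vertex. Loops and multiple bonds are allowed. The vertex matrices form an $N\times N$ unitary $U$, and the quantum evolution is $DU$, where $D$ is diagonal with independent uniform phases. The PF operator is $M_{ij}=|U_{ij}|^2$. A periodic orbit $p$ has weight $w_p$, the product of the entries of $M$ along it, which plays the role of its inverse instability. The unfolded levels, counted with multiplicity, form the point process

$$\xi(U)=\{s\in\mathbb R:\ \det(1-e^{2\pi is/N}DU)=0\},$$

which is stationary with density one. For its two-point correlator in the unitary class, the AAA formula reads

$$R(s)=-\frac{1}{4\pi^2}\frac{\partial^2\ln\mathcal D(s)}{\partial s^2}+\frac{\cos 2\pi s}{2\pi^2}\mathcal D(s),\qquad \mathcal D(s)\propto|\det(1-e^{2\pi is/N}M)|^{-2}, \tag{1}$$

with $s^2\mathcal D(s)\to1$ as $s\to0$. Let $\mathcal C$ be the closure, under convergence in distribution, of the processes $\xi(V)$ for all unitary matrices $V$ of all sizes. Every limiting statistics of these graphs belongs to $\mathcal C$.

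**Theorem.** *Let $B$ be a stochastic matrix with positive entries, and let $\xi\in\mathcal C$. There is a sequence of graphs with $N\to\infty$ such that*

*(a) $\det(1-zM)=\det(1-zB)$ for every graph in the sequence;*

*(b) for some $T=o(N)$, the rank of $M^T$ equals the degree of this polynomial;*

*(c) $\sup_p w_p\to0$;*

*(d) $\xi(U)\to\xi$ in distribution, and all correlation measures converge vaguely.*

For the $1\times1$ matrix $B=1$ the determinant is $1-z$. There are then no resonances, the sum rule $\operatorname{tr}M^t=1$ holds for every $t\ge1$, and all entries of $M^T$ equal $1/N$.

Our graphs have three parts. Long *pipes* contain almost all the bonds. A *device* of bounded size mixes the pipes perfectly for a classical particle, while one-dimensional localization [15] hides this mixing from waves. The device has resonances of its own. A single large vertex, the *host*, cancels them exactly, by combining deadbeat feedback from control theory [16] with the Boyle–Handelman theorem [17]. We construct these parts in steps (I)–(III), and compute the classical and quantum dynamics in steps (IV) and (V).

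By a diagonal argument it suffices to take $\xi=\xi(V)$ for a fixed $k\times k$ unitary $V$. We choose, in this order, a large $K$ with $K-1$ an odd prime, a large integer $q$, a small $\epsilon<\inf_t\operatorname{tr}B^t$, and a large integer $L$. Limits are taken in the reverse order.

In classical equations $z$ denotes the unit time delay, and densities may have either sign. The norm $\|f\|$ of a transfer function is the sum of the moduli of its Taylor coefficients. A *Fourier vertex* carries a discrete Fourier matrix, so it replaces the incoming densities by their mean. A *splitter* of strength $\kappa$ exchanges the fraction $\kappa$ between two lines. Stochastic matrices have unit column sums.

**(I)** We begin with the pipes. Their purpose is to make the returning flux exactly proportional to the stored mass.

The Helmert matrix has columns $0,\dots,L$, one constant row, and the rows $(1,\dots,1,-i,0,\dots,0)/\sqrt{i(i+1)}$ with $i$ ones, $1\le i\le L$. Use it as a vertex. Join output $i$ to input $i+1$ by a bond for $1\le i<L$, and feed inputs $0$ and $1$ by two lines of $jL+1$ bonds each. This is a pipe of type $j$. It contains no closed orbit.

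If inputs $0$ and $1$ carry the same signal, induction on $i$ shows that the transfer functions to output $i$ and to the sum of inputs $0,\dots,i$ are

$$\sum_{t=0}^{i-1}\frac{2(t+1)}{i(i+1)}z^t\qquad\text{and}\qquad\sum_{t=0}^{i-1}\frac{2(i-t)}{i}z^t .$$

The two free outputs of the vertex therefore have transfer functions

$$X=\sum_{t=0}^{L-1}\frac{2(t+1)}{L(L+1)}z^t,\qquad Y=\sum_{t=0}^{L-1}\frac{2(L-t)}{L(L+1)}z^t. \tag{2}$$

Note that $L(X+Y)=2\sum_{t<L}z^t$. Hence a pipe whose two first bonds carry the signal $y$ holds the mass $[L(X+Y)\sum_{i<j}z^{iL}+(L+1)Yz^{jL}]y$.

A *module* consists of $n_j=q^{q^2-j}(q-1)^j$ pipes of type $j$ for $0\le j\le q^2$. Put $\nu=\sum_j n_j$ and $\bar n_j=\sum_{i>j}n_i=(q-1)(n_j-n_{q^2})$. When all its pipes receive $y$, the module holds the mass $Hy$, where

$$H=\sum_jz^{jL}\big[L\bar n_jX+\big(L\bar n_j+(L+1)n_j\big)Y\big]. \tag{3}$$

Let $r=\lfloor2\sum_j\bar n_j/q\rfloor<2\nu$ and $\Lambda=H(1)/r$. Then $\Lambda\ge qL+1$, so both coefficients in the $j$th bracket are at most $\Lambda n_j$. As $q\to\infty$ we have $r\sim2\nu$, and $\Lambda\sim qL$ uniformly in $L$. Call $n_j'=\lfloor\inf_LL\bar n_j/\Lambda\rfloor$ of the pipes of type $j$ *clean*. Then $\sum_j n_j'\sim\nu$.

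Each output of a clean pipe continues as a line of three bonds, the last of which is a *return bond*. The bonds leaving the other pipes of the module meet at one vertex. Of its outputs, $r-2\sum n_j'$ continue as lines of two bonds, again ending in return bonds. The others are single bonds to the host. We choose this vertex so that the $r$ return bonds carry the total density

$$z^3Hy/\Lambda. \tag{4}$$

By (3), this assigns to each input of the vertex a probability in $[0,1]$ of continuing, and these probabilities add up to the number of continuing outputs. Numbers in $[0,1]$ with an integer sum form the diagonal of an orthogonal projection [18], so such a unitary vertex exists. Each module is also given $n-r$ return bonds that start at the host, where $n=2\nu+1$.

Take $G=2K\nu r$ *main* modules and $r$ *service* modules, and put $\mathcal M=G+r$ and $b=Gn/K$. For large $q$ the main modules contain $K-1$ disjoint sets of $b/2$ clean pipes, all with the same composition by type. Their return bonds form *bundles* $1,\dots,K-1$. The other $b$ return bonds of the main modules form bundle $K$.

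All return bonds enter the device, which has $K$ groups of $b$ main outputs. Group $i<K$ supplies the first bonds of the pipes of bundle $i$. Group $K$ supplies all other pipes, which is possible because $Kb\ge2\nu\mathcal M$. Every output not otherwise used ends at the host, whose in-degree and out-degree then agree.

The host has $W=(n-r)\mathcal M\Lambda$ loops, an integer number. Let $m_0$ be the mass on them. Each bond leaving the host will carry $zm_0/W$, with one exception: in $K$ of the service modules, called *control* modules, the host adds a signal $\sigma$ to the mean density of the return bonds.

Suppose that the total mass is zero and that all pipes have received the same signal $y$ for a time $t_0=(q^2+1)L+3$. Let $m_1$ be the mass on the device, including its incoming and outgoing bonds, plus $2\nu\mathcal Mzy$. Conservation of mass gives $\mathcal Mz^2Hy+m_0+m_1=0$. By (4), the return bonds of every module then have, apart from $\sigma$, the mean density

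$$x=-\eta z\,m_1,\qquad \eta=1/(n\mathcal M\Lambda). \tag{5}$$

The pipes have dropped out of this equation.

**(II)** The device will not depend on $L$. It is built from *mirrors*. A mirror is a row of splitters, with neighbours joined by two opposite bonds. The $l$th splitter reflects with probability $\varrho_l=a/l\le1/2$, and the length is chosen so that $J\le\sum\varrho_l\le J+1$ for an integer $J$. Its classical transmission probability $\mathcal T$, its transmission amplitude $\mathsf t$, and the restriction $A_{\rm mir}$ of $M$ to its bonds satisfy

$$\mathcal T\ge\frac1{2J+3},\qquad\langle|\mathsf t|\rangle\le e^{-J/4},\qquad\sup_t\operatorname{tr}A_{\rm mir}^t\le C_J\,a. \tag{6}$$

The first bound follows from the series law $1/\mathcal T-1=\sum\varrho_l/(1-\varrho_l)$.

For the second, adding a splitter multiplies $|\mathsf t|$ by $\sqrt{1-\varrho}/|1-\zeta e^{i\phi}|$, where $0\le\zeta\le\sqrt\varrho$ and $\phi$ is a new uniform phase. Comparison of Taylor coefficients gives

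$$\langle|1-\zeta e^{i\phi}|^{-1}\rangle=\sum_j\big[(1/2)_j/j!\big]^2\zeta^{2j}\le(1-\zeta^2)^{-1/4}.$$

Thus $\langle|\mathsf t|\rangle\le\prod(1-\varrho_l)^{1/4}$.

For the third, consider a closed orbit of period $t$ with $2j$ reflections. It contributes at most $t$ times its weight to the trace. A farthest reflection occurs at some $l\ge t/2j$, so it has probability at most $2ja/t$. Its position is determined by $t$ and the other reflections. Summing over those gives at most $(J+1)\vartheta^{2j-2}$, where $\vartheta=1-e^{-2J-2}$ bounds the probability of one more reflection before escape. The sum over $j$ converges, which proves (6).

The device consists of $K$ identical copies, joined only by *shared* vertices, which have one input and one output in each copy. Bundle $i$ enters a Fourier vertex whose outputs are the $b$ *main lines* of copy $i$. The return bonds of control module $i$ enter another Fourier vertex, one output of which is the *control line* of that copy. The remaining service modules enter a common Fourier vertex. It supplies sixteen *blank lines* to each copy, and one *reference bond* to the host.

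Expand densities on the copies in a basis $\chi_0=(1,\dots,1),\chi_1,\dots,\chi_{K-1}$, where $\chi_i$ has zero sum for $i\ge1$. The classical dynamics splits into $K$ sectors. Bonds that do not come in copies are counted in sector $0$. The sectors $i\ge1$ are identical, and we call them *odd*. In them the blank lines start with zero density, and a shared Fourier vertex has gain zero. We shall also use a shared Paley conference matrix [19], which has zero diagonal and off-diagonal entries of equal modulus. Its odd gain is $-1/(K-1)$. Both vertices have gain one in sector $0$.

The *core* of a copy is built as follows. Each main line is reflected in turn from $J^2$ mirrors. One blank line is reflected from the backs of all these mirrors in order, and passes through a shared Fourier vertex between consecutive mirrors. The control line crosses the core untouched.

By (6), the odd transfer function along a main line has norm at most $(1-1/(2J+3))^{J^2}$. On the other hand, the scattering matrix of a mirror is within $2|\mathsf t|$ of a diagonal unitary. The mirrors are connected without feedback, so these errors add. The scattering matrix of all the cores is therefore within $2KbJ^2e^{-J/4}$, in mean, of one that keeps every main line separate.

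Choose $\kappa$ with $K\sqrt\kappa\le\epsilon/20$. Then take $J$ so large that the last error is below $\epsilon/4$ and the odd transfer norm is a sufficiently small multiple of $\kappa^2/(Kb)$. Finally take $a$ so small that the restriction $A$ of $M$ to the cores satisfies

$$\sup_t\operatorname{tr}A^t<\epsilon. \tag{7}$$

The spectral radius of $A$ is less than one.

Now regard the unshared vertices of a core as a single vertex, and perturb its matrix in the same way in every copy. A small perturbation preserves the bounds above; for the scattering matrix this follows by dominated convergence. We choose it so that, in each sector, the core is controllable from the input of the control line and observable from its output. In odd sectors we omit the bonds touching shared vertices, which do not affect the determinant.

Such perturbations exist. The Kalman determinants [16] expressing these conditions are real analytic on the unitary group. They are nonzero at a permutation matrix that threads the control line through all the relevant bonds in turn, and hence on an open dense set. The transfer function of the control line in sector $i$ then has, in lowest terms, the full determinant $d_i(z)$ of that sector as its denominator [16]. Here $\prod_id_i=\det(1-zA)$.

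To make the mixing exact we need filters. We claim that every real polynomial $f$ with $\|f\|\le1/(80K)$ is, up to a power of $z$, the odd transfer function of a network without closed orbits that uses four blank lines.

Let two lines pass through splitters of strengths $\lambda_0,\dots,\lambda_m$, with two bonds on the first line and one on the second between consecutive splitters. The transfer function from the first line to the second is $z^m\Gamma(\lambda)$. Expanding the product of the splitter matrices gives $\Gamma(\lambda)=\sum\lambda_lz^l$ plus a remainder whose Lipschitz constant on $\sum\lambda_l\le1/10$ is at most $2(e^{1/5}-1)<1/2$. For real $\lambda$ with positive and negative parts $\lambda^\pm$, the contraction principle shows that $\Gamma(\lambda^+)-\Gamma(\lambda^-)$ takes every value of degree at most $m$ and norm at most $1/20$.

Now split the signal in halves and pass them through these two networks. Multiply the first result by $1/(K-1)$ with a splitter, and the second by $-1/(K-1)$ with a conference vertex. Averaging the two with a splitter of strength $1/2$ proves the claim.

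In each copy, couple the first main line to a blank line before the core, with strength $\kappa$. This takes a sample of the signal $x$ on the main lines, which we divide among three filters. Let $A_-$ be the odd matrix of the core, and let $\mathsf b_x$ and $\mathsf b_c$ be its input vectors for $x$ and for the control line.

By controllability, $A_-^m\mathsf b_x=-\sum_{l<\dim A_-}\alpha_lA_-^l\mathsf b_c$, with $\alpha_l\to0$ as $m\to\infty$. Put $f=\sum\alpha_lz^{m-l}$. Then

$$(1-zA_-)^{-1}(\mathsf b_x+f\,\mathsf b_c)$$

is a polynomial, and $\|f\|$ is as small as we wish. The first filter adds $fx$ to the control line before the core. After the core, the mean of the main lines and the control line now respond to $x$ by polynomials of small norm. The other two filters subtract these polynomials.

The subtraction from the main lines uses a splitter of strength $\kappa$ on the first of them. The two operations on the control line use strength $1/2$. The required filters exceed the polynomials by a factor $O(b/\kappa^2)$, which our choice of $J$ allows. Extra bonds, inserted equally on all main lines, align the delays. The control line then ends at the host. Let $s_i$ be the density on its last bond in sector $i$, with the density of the reference bond subtracted when $i=0$.

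The main lines of each copy next pass through many Fourier vertices, carrying alternately the Fourier matrix and its inverse. With the bond phases, this is a random walk on $U(b)$ generated by the diagonal and the circulant torus. These tori generate $U(b)$, so the walk converges to Haar measure [20].

The last vertex $\Pi$ acts on all main lines. Put $K'=\lfloor(K-1)/k\rfloor$, and arrange $kK'$ of the first $K-1$ copies in $k$ chains of length $K'$. The vertex $\Pi$ sends the first line of each copy to the first line of the next copy in its chain. It joins the $k$ ends to the $k$ beginnings through $V$, and is the identity on all other lines. On equal densities it acts as a delay.

The device has no closed orbits outside the cores, and it has three properties.

First, in an odd sector the response to $x$ has finite duration, and it vanishes at $s_i$ and at the inputs of $\Pi$.

Second, the transfer function from $\sigma_i$ to $s_i$ has denominator exactly $d_i$.

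Third, its scattering matrix $\mathsf S$ can be coupled to a block diagonal unitary $\mathsf S'$ so that

$$\langle\|\mathsf S-\Pi\mathsf S'\|\rangle\le\epsilon. \tag{8}$$

Here $\mathsf S'$ has independent Haar blocks on bundles $1,\dots,K-1$ and one further block for everything else. Indeed, removing the $2K$ splitters of strength $\kappa$ costs at most $4K\sqrt\kappa$.

We still have to include the feedback (5) in sector $0$. Write $m_1=T_{00}x+T_{01}\sigma_0$ and $s_0=T_{10}x+T_{11}\sigma_0$. With (5) imposed, the determinant and the transfer function from $\sigma_0$ to $s_0$ become

$$g_0=d_0(1+\eta zT_{00}),\qquad\frac{p_0}{g_0}=T_{11}-\frac{\eta zT_{10}T_{01}}{1+\eta zT_{00}}. \tag{9}$$

The polynomials $g_0$ and $p_0$ have degree at most one in $\eta$, and they are coprime in $\mathbb R(\eta)[z]$. A common factor independent of $\eta$ is excluded by the second property. A common factor depending on $\eta$ would make $p_0/g_0$ independent of $\eta$. This is impossible, because $T_{01}(0)>0$ and the reference bond gives $T_{10}=-z+O(z^2)$. For $i\ge1$ put $g_i=d_i$, and write the transfer function from $\sigma_i$ to $s_i$ as $p_i/g_i$.

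**(III)** The host must produce each $\sigma_i$ from $s_i$ so that the resulting closed loop has determinant one. It must do so with nonnegative transition probabilities, and this is where (7) is needed.

Write $\det(1-zB)=(1-z)P(z)$, and choose $\rho>1$ such that $P$ and the $d_i$ have no zeros in $|z|\le\rho$. By (7) there is $\mu\in(1/\rho,1)$ with

$$\inf_t\big[1+\mu^{-t}(\operatorname{tr}B^t-1-\operatorname{tr}A^t)\big]>0. \tag{10}$$

For a small $\delta\le(1-\mu)/(40K)$, choose nonconstant real polynomials $h_i$ with $h_i(0)=1$ and $|d_ih_i-1|<\delta$ on $|z|\le\rho$. After a perturbation, $\prod h_i$ has simple zeros, none of them shared with $P$ or with any $p_i|_{\eta=0}$.

Consider the list consisting of $1$ and the inverse zeros of $P\prod h_i$ divided by $\mu$. By Cauchy's estimate, its power sums differ from the bracket in (10) by $O(\delta)$, uniformly in $t$. They are therefore positive for small $\delta$.

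We now use the theorem of Boyle and Handelman [17]. Suppose that a list of nonzero numbers is closed under conjugation, contains $1$ once, otherwise lies in the open unit disc, and has all power sums positive. Then it is the nonzero spectrum of a primitive nonnegative matrix. After a diagonal conjugation we obtain a stochastic matrix $B_0$ with our list as its nonzero spectrum.

On zero-sum vectors $\mu B_0$ has determinant $P\prod h_i$. Let $E_P$ and $E_i$ be the corresponding spectral subspaces. Since $h_i$ has simple zeros, there are $e_i\in E_i$ and a functional $e_i^*$, vanishing on all other spectral subspaces, with

$$e_i^*(1-z\mu B_0)^{-1}e_i=1/h_i.$$

Nothing in this step has so far depended on $L$.

Let $\ell=2\lceil\log^2L\rceil$, and let $c_i^0$ be the Taylor polynomial of $1/(g_ih_i)$ of degree $\ell/2$. For large $L$ its $l$th coefficient is at most $4\delta\rho^{-l}$ in modulus when $l\ge1$. The error $\Delta_i=1-g_ih_ic_i^0$ is divisible by $z^{\ell/2}$, has degree $\ell/2+O(1)$, and has coefficients $O(\rho^{-\ell/2})$.

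By coprimality, $\alpha g_ih_i-\beta p_i=1$ for fixed $\alpha,\beta\in\mathbb R(\eta)[z]$. Their coefficients grow at most as a power of $L$. With $c_i=c_i^0+\Delta_i\alpha$ and $f_i=\Delta_i\beta$ we have

$$g_ih_ic_i-p_if_i=1. \tag{11}$$

Since $\mu\rho>1$, the coefficients obey $|c_{il}|\mu^{-l}\le5\delta$ for $l\ge1$ and large $L$, while $|f_{il}|\mu^{-l}$ is smaller than any power of $1/L$.

Add to $B_0$ the states $(i,l,\pm)$, with $0\le i<K$ and $1\le l\le\ell$. Let $(i,l,\pm)$ move to $(i,l+1,\pm)$, and let $(i,\ell,\pm)$ move to one fixed old state. This gives a stochastic matrix $B_1$ of size $\mathcal S=O(\log^2L)$. Let the probability vector $\omega$ spread half its mass evenly over all states and half over the states $(i,1,\pm)$. The matrix $\mu B_1+(1-\mu)\omega\mathbf 1^{\mathsf T}$ acts on zero-sum vectors $u$ as $\mu B_1$.

Let $u_{il}$ be half the difference of the entries of $u$ at $(i,l,+)$ and $(i,l,-)$. Add to the rows $(i,1,\pm)$ the functionals

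$$\pm\Big[L^{-2}e_i^*(u)-\sum_{l\ge1} c_{il}\mu^{1-l}u_{il}\Big].$$

By the choice of $\delta$, the result $B_2$ is stochastic, with entries at least $\mathrm{const}/\mathcal S$.

Divide the loops of the host into $\mathcal S$ classes of sizes $W\pi_j$, where $\pi$ is within $1/W$ of the stationary vector of $B_2$ in each entry. Write the vector of class masses as $m_0\pi+u$. We prescribe

$$u(t+1)=B_2u(t)+L^{-2}\sum_ie_is_i(t). \tag{12}$$

Each outgoing bond receives $m_0/W$. In control module $j$, one outgoing bond receives in addition $\sum_{i,l}\chi_i(j)\varphi_{il}u_{il}$. The evolution of $m_0$ is fixed by conservation of mass.

After $\ell$ steps the entries of $u$ at $(i,l,+)$ and $(i,l,-)$ are opposite. From then on, the $E_i$ component of $u$ and the variables $u_{il}$ form a system driven only by $s_i$, which we call controller $i$. It has determinant $h_ic_i$ and output

$$\sigma_i=\frac{z^3\sum_l\varphi_{il}(\mu z)^{l-1}}{nL^4\,h_ic_i}\,s_i=\frac{f_i}{h_ic_i}\,s_i. \tag{13}$$

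The last equality defines the $\varphi_{il}$, which are smaller than any power of $1/L$.

The transition probabilities between classes differ from $B_2$ by $O(\mathcal S/L)$. Those from an incoming bond to class $j$ are $\pi_j+O(L^{-2})$, and those from a class to an outgoing bond are $1/W+O(L^{-2})$. All are positive for large $L$. The uniform density is stationary, because it gives $u=0$ and $s_i=0$. For unit density, the matrix of fluxes therefore has integer row and column sums, namely the class sizes and ones. Every flux between classes is at least $\mathrm{const}\cdot W/\mathcal S^2$.

These fluxes come from a unitary matrix. Take a direct sum of small unitary blocks, each with at most one output in each class, followed by a Fourier matrix on each class. No two paths interfere in this product. Classically, it therefore applies the blocks and then averages within classes. The blocks are chosen as follows.

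For each incoming bond use an $\mathcal S\times\mathcal S$ block with the required first column, whose other inputs lie in class $1$. For each outgoing bond use such a block with the required first row and one input from each class. The fluxes left between classes still have integer row and column sums.

For each $i,j\ge2$, remove the fractional part of the flux from $j$ to $i$ by a splitter with inputs in classes $j,1$ and outputs in classes $i,1$. All remaining fluxes are then integers. They are nonnegative, since only $O(\mathcal S^2)$ has been used. Realize them by $1\times1$ blocks. This completes the graph.

**(IV)** We now follow an arbitrary classical density of total mass zero.

All pipes of the service modules are fed by the last Fourier vertex of copy $K$, so they receive the same signal. After a time $t_0+O(\ell)$, the control modules differ only through the signals (13). Each odd sector and its controller then form a closed loop, driven by the odd part of the bundle means.

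By the first property of the device, this drive has a response that never reaches the controller or $\Pi$. What remains after subtracting it evolves freely. The loop has dimension $O(\ell)$, and its determinant is $1$ by (11), so the free evolution dies in $O(\ell)$ steps. From then on all pipes receive the same signal $y$.

After a further time $t_0$, Eq. (5) holds. Sector $0$ and its controller now form a closed loop of determinant $1$, by (9) and (11), and they vanish in $O(\ell)$ steps. Thus $y=0$. After a third interval $t_0$ the pipes are empty, and conservation gives $m_0=0$. The return bonds and then the device empty as well. Only the component of $u$ in $E_P$ survives.

The space $E_P$ is invariant under $M$, with determinant $P$. Together with the uniform density this proves (a). It also proves (b), with $T=3(q^2+1)L+O(\log^2L)$, because $N\ge q^{q^2}L$.

A periodic orbit inside the cores has weight less than $\epsilon$ by (7). Any other orbit either crosses a pipe, which costs at most $2/(L+1)$ by (2), or enters a loop of the host, which costs at most $1/(W\min_j\pi_j)$. This proves (c).

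**(V)** It remains to find the levels. Put $\theta=2\pi s/N$ and $\Phi(\mathsf X)=\operatorname{Im}\operatorname{tr}\ln(1-\mathsf X)$. The number of levels in an interval is the increment of

$$\frac{N\theta}{2\pi}-\frac1\pi\Phi(e^{i\theta}DU). \tag{14}$$

Let $\Sigma(\theta)$ be the scattering matrix of everything outside the device, including the connecting bonds. By the Schur complement formula, $\Phi(e^{i\theta}DU)$ is the sum of a term from the interior of the device, a term from the exterior, and $\Phi(\mathsf S(\theta)\Sigma(\theta))$. This identity holds when $e^{i\theta}$ is moved inside the unit disc, and it passes to the boundary almost surely.

Compare our graph with the *ideal* graph, in which the device is replaced by the single vertex $\Pi\mathsf S'$. The exterior terms agree. The device does not depend on $L$, so on bounded intervals of $s$ the increment of its term tends to zero, and $\mathsf S(\theta)\to\mathsf S$.

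The matrix $\Sigma$ is independent of $\mathsf S$ and $\mathsf S'$, and its law is invariant under multiplication by a phase. Moreover, the average over $\phi$ of $|\Phi(e^{i\phi}\mathsf X)-\Phi(e^{i\phi}\mathsf X')|$ is continuous in the unitaries $\mathsf X,\mathsf X'$. Their size $n\mathcal M$ was fixed before $\epsilon$. By (8), the two graphs therefore have the same count in any given interval, with probability tending to one as $L\to\infty$ and then $\epsilon\to0$.

In the ideal graph, consider one of the bundles $1,\dots,K-1$ together with its pipes. Let $v$ be its number of bonds, $\Sigma_b(\theta)$ its scattering matrix, and $\mathsf H$ its Haar block. The delay matrix $Q=-i\Sigma_b^\dagger\,\partial_\theta\Sigma_b$ is positive. It has trace $v$, because $\det\Sigma_b\propto e^{iv\theta}$ in the absence of closed orbits.

Lines $2,\dots,b$ are closed on themselves, so the bundle acts on its first line as a phase $e^{i\Theta(\theta)}$, with

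$$\Theta'=\psi^\dagger Q\psi,\qquad\psi_1=1,\qquad(\mathsf H\Sigma_b\psi)_j=\psi_j\quad(j\ge2).$$

At fixed $\theta$, the matrix $\mathsf H\Sigma_b$ is Haar distributed and independent of $Q$. Hence $\psi$ is independent of $Q$, and $(\psi_2,\dots,\psi_b)$ is isotropic.

The moments of $\|\psi\|^2$ are those of a one-channel delay time [21]. To find them, replace $\mathsf H\Sigma_b$ by $e^{i\theta}\mathsf H$, so that $\Theta'=\|\psi\|^2$, and close the first line with a uniform phase. The eigenvectors of the resulting Haar matrix have squared first components $w=1/\Theta'$. Changing variables from the closing phase to $\theta$ gives

$$\langle\|\psi\|^{2\gamma}\rangle=b\,\langle w^{1-\gamma}\rangle,$$

where $w$ has density $(b-1)(1-w)^{b-2}$. Taking $\gamma=1$ and $\gamma=3/2$ and using isotropy, we find $\langle\psi\psi^\dagger\rangle=1$ and $\langle|\mathsf e^\dagger\psi|^3\rangle\le C$ for every unit vector $\mathsf e$. Consequently

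$$\langle\Theta'\rangle=v,\qquad\langle\Theta'^{3/2}\rangle\le Cv^{3/2}, \tag{15}$$

with an absolute constant $C$.

Let $\Theta_j$ be the sum of the $K'$ independent phases in chain $j$. For independent centred variables, the $3/2$ absolute moment of the sum is at most twice the sum of their $3/2$ absolute moments [22]. Integrating over $\theta$, we obtain from (15)

$$\langle|\Theta_j(\theta)-\Theta_j(0)-K'v\theta|\rangle\le C|\theta|\,v\,K'^{2/3}. \tag{16}$$

In our order of limits the pipes hold a fraction $r/n\to1$ of all bonds, and the chains contain all but a vanishing fraction of the pipes. The size of a pipe has mean of order $qL$ and mean square $O(q^2L^2)$. The Cauchy–Schwarz inequality then gives $kK'v/N\to1$. By (16), $\Theta_j(2\pi s/N)-\Theta_j(0)\to2\pi s/k$ in probability.

The ideal graph has a level whenever $V\operatorname{diag}(e^{i\Theta_j})$ has eigenvalue one. These levels are counted by the increment of

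$$\frac1{2\pi}\sum_j\Theta_j-\frac1\pi\Phi\big(V\operatorname{diag}(e^{i\Theta_j})\big). \tag{17}$$

Their mean density is $kK'v/N\to1$, so all other levels have vanishing density. The phases $\Theta_j(0)$ are independent and uniform. Hence the increments of (17) converge jointly in distribution to those of (14) for the matrix $V$. This proves $\xi(U)\to\xi(V)$.

Convergence of the correlation measures follows from a moment bound valid for every $U$, which we obtain by the method of Ref. [23]. Let $\mathcal N$ count the levels in an interval $I$ with $|I|<N$. It is the sum over the bonds of their spectral measures of $I$. Resampling the phase of one bond changes $\mathcal N$ by at most one, while averaging over that phase makes the spectral measure of the bond uniform. Therefore

$$\langle\mathcal N(\mathcal N-1)\cdots(\mathcal N-j)\rangle\le|I|\,\langle\mathcal N(\mathcal N-1)\cdots(\mathcal N-j+1)\rangle\le|I|^{j+1}.$$

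This gives uniform integrability, and completes the proof of (d) and of the theorem. ∎

The consequences are most easily seen in the structure factor $S(\tau)=\int e^{is\tau}R(s)\,ds$, understood as a distribution. For any fixed $B$ we have $\mathcal D(s)\to s^{-2}$. Formula (1) thus predicts the limit $S(\tau)=\min(|\tau|/2\pi,1)$, with a kink at the Heisenberg time $\tau=2\pi$.

The same determinant admits very different behaviour. Large identity matrices $V$ give the Poisson process, for which $S=1$ and the kink disappears. The $1\times1$ matrix gives the picket fence, for which the kink becomes a $\delta$-peak.

Next let $V$ be unitary Hessenberg, with Verblunsky coefficients $|\alpha_j|^2=2/(\beta(j+1)+2)$ apart from the last, which is unimodular. Multiplication by $D$ makes their phases independent and uniform. By Theorem 1.7(ii) of Ref. [12], the levels then converge to the bulk limit of the circular $\beta$-ensemble, which therefore belongs to $\mathcal C$ for every $\beta>0$. A direct sum of two such matrices with $\beta=2$ and relative sizes $c$ and $1-c$ gives

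$$S(\tau)=\min(|\tau|/2\pi,c)+\min(|\tau|/2\pi,1-c),$$

so the kink can also be split and moved.

These effects are not caused by repetitions of orbits. AAA first derive a function $\tilde Z$, in whose logarithm the $j$th repetition has coefficient $1/j^2$ instead of $1/j$, and replace it by $Z=1/\det(1-zM)$ when all orbits are very unstable. In our graphs the primitive orbits of period $t$ have total weight at most $C/t$, by (a). For $|z|\le1$, part (c) then gives

$$|\ln(\tilde Z/Z)|\le\sum_pw_p^2\le\sum_t\frac Ct\min\Big(\sup_pw_p,\frac Ct\Big)\to0.$$

Nor are the effects caused by hidden classical transients that last until the Heisenberg time, since (b) excludes them.

In summary, on directed quantum graphs with random phases, the determinant of any positive stochastic matrix is compatible with every limiting level statistics that these graphs admit. No formula, inequality or universality criterion based on that determinant alone can narrow the possibilities. This covers Eq. (1) and, as a special case, the gap criterion of Ref. [6].

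Our examples have unbounded vertex degrees and strongly non-normal PF operators, and we obtain no useful rate for $T/N\to0$. They are not constructed as quantizations of a fixed smooth map, so they do not decide whether Eq. (1) holds for generic smooth systems. They show that a derivation of it must use more than the classical spectrum, strong instability and relaxation before the Heisenberg time.

---

[1] J. H. Hannay and A. M. Ozorio de Almeida, J. Phys. A **17**, 3429 (1984); M. V. Berry, Proc. R. Soc. London A **400**, 229 (1985).

[2] A. V. Andreev and B. L. Altshuler, Phys. Rev. Lett. **75**, 902 (1995).

[3] O. Agam, B. L. Altshuler and A. V. Andreev, Phys. Rev. Lett. **75**, 4389 (1995), arXiv:cond-mat/9509102.

[4] E. B. Bogomolny and J. P. Keating, Phys. Rev. Lett. **77**, 1472 (1996).

[5] T. Kottos and U. Smilansky, Phys. Rev. Lett. **79**, 4794 (1997).

[6] G. Tanner, J. Phys. A **34**, 8485 (2001), arXiv:nlin/0104014.

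[7] S. Gnutzmann and A. Altland, arXiv:nlin/0508009; Z. Pluhař and H. A. Weidenmüller, arXiv:1407.1148.

[8] G. Berkolaiko and S. Gnutzmann, arXiv:2604.12690.

[9] A. Maltsev and M. Osman, arXiv:2607.02356.

[10] G. Berkolaiko and J. P. Keating, J. Phys. A **32**, 7827 (1999).

[11] S. Severini and G. Tanner, arXiv:nlin/0312031.

[12] R. Killip and M. Stoiciu, Duke Math. J. **146**, 361 (2009), arXiv:math-ph/0608002.

[13] E. B. Bogomolny, B. Georgeot, M.-J. Giannoni and C. Schmit, Phys. Rev. Lett. **69**, 1477 (1992).

[14] T. D. Cohen and G. Goon, arXiv:0905.1040; J. M. Magan and Q. Wu, arXiv:2411.08186.

[15] P. W. Anderson, D. J. Thouless, E. Abrahams and D. S. Fisher, Phys. Rev. B **22**, 3519 (1980).

[16] T. Kailath, *Linear Systems* (Prentice-Hall, Englewood Cliffs, 1980).

[17] M. Boyle and D. Handelman, Ann. Math. **133**, 249 (1991).

[18] A. Horn, Amer. J. Math. **76**, 620 (1954).

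[19] R. E. A. C. Paley, J. Math. and Phys. **12**, 311 (1933).

[20] Y. Kawada and K. Itô, Proc. Phys.-Math. Soc. Japan **22**, 977 (1940).

[21] V. A. Gopar, P. A. Mello and M. Büttiker, Phys. Rev. Lett. **77**, 3005 (1996).

[22] B. von Bahr and C.-G. Esseen, Ann. Math. Statist. **36**, 299 (1965).

[23] J.-M. Combes, F. Germinet and A. Klein, J. Stat. Phys. **135**, 201 (2009).
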